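# A Short Proof of Coarse-grained Identifiability under a Degenerate Mixture Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A degenerate mixture prior gives each data generating mechanism its own latent subspace. Wang, Nahrstedt and Koyejo (2022) state that a smooth invertible change of latent variables can only permute these subspaces and must preserve the subspace of the data transforming mechanism. We give a short, complete proof. It has no case analysis and uses only the chain rule, a dimension count, and the connectedness of Euclidean space. Invertibility includes smoothness of the inverse, as in the model class of the original paper. We also show that the theorem fails for arbitrary smooth bijections, holds for those that preserve the prior, and cannot be strengthened to say that the generating variables are functionally independent of the transforming ones.

**Keywords:** Causal mechanisms, degenerate mixture prior, disentanglement, identifiability

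## 1. Introduction

Models of independent causal mechanisms (ICM) describe data as the output of separate modules (Parascandolo et al., 2018). In the model of Wang et al. (2022), one of several generating mechanisms produces a sample, and a shared transforming mechanism then modifies it. For handwritten digits, one generating mechanism may draw 4s and another 9s, while the transforming mechanism sets the stroke thickness.

The main theoretical result for this model (Wang et al., 2022, Theorem 4) says that a change of latent variables cannot split or merge mechanisms. Its published proof, the only one we know, considers the kinds of entanglement one at a time and argues that the forbidden ones would activate two generating mechanisms at once.

One difficulty remains after that case analysis. A map could use one mechanism on some 4s and another mechanism on the other 4s, without ever activating two at the same point. We replace the cases and resolve this difficulty in one step, by asking which output block has a nonzero *derivative* instead of a nonzero value. This paper makes the following contributions:

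- We prove the theorem from first principles in three short steps, for any number $K\ge2$ of generating mechanisms and any block dimensions (Theorem 3, Appendix A.1).
- We prove a converse, so the theorem describes the admissible changes of variables exactly (Proposition 4).
- We determine which alternative readings of the original statement hold (Propositions 5 and 6).

The proof of the theorem uses none of the propositions.

## 2. The Generative Model and Its Prior

This section recalls the setting of Wang et al. (2022) and fixes notation.

### 2.1. Generative Model

**Latent Variables** Fix $K\ge2$. A latent vector is
$$z=(z_{G_1},\dots,z_{G_K},z_T)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_K}\times\mathbb R^m,\qquad d_i\ge1,\quad m\ge0.$$
The block $z_{G_i}$ drives the $i$th generating mechanism, and $z_T$ drives the transforming mechanism. A generative model is a map $g:\mathcal Z\to\mathcal X$ from the support of the prior to the data space. We write $p_g$ for the distribution of $g(z)$ and $g^*$ for the true model.

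### 2.2. The Degenerate Mixture Prior

Define the linear subspaces
$$\mathcal S_i=\{z: z_{G_k}=0\text{ for all }k\ne i\},\qquad \mathcal Z_T=\{z: z_{G_k}=0\text{ for all }k\}.$$
The prior is $\mu=\frac1K\sum_i\gamma_i$, where $\gamma_i$ is the standard Gaussian distribution on $\mathcal S_i$. For $d_i=1$ this is Eq. (1) of Wang et al. (2022), and larger $d_i$ give their higher-dimensional variant. Its support is $\mathcal Z=\mathcal S_1\cup\dots\cup\mathcal S_K$. It satisfies what they call the *structure constraint*:
$$\text{a point of }\mathcal Z\text{ has at most one nonzero block }z_{G_k}.\tag{1}$$

**Regions of the Mechanisms** The part of $\mathcal Z$ belonging to the $i$th generating mechanism is
$$\mathcal Z_{G_i}=\{z\in\mathcal Z: z_{G_i}\ne0\}=\mathcal S_i\setminus\mathcal Z_T.$$
Wang et al. call $\mathcal Z_{G_i}$ the support of $z_{G_i}$ and leave its position inside $\mathcal Z$ implicit. We remove $z_{G_i}=0$ because their theorem treats the regions as disjoint. We leave $z_T$ free because they expressly allow the generating variables to affect the learned transforming variable.

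The sets $\mathcal Z_{G_1},\dots,\mathcal Z_{G_K},\mathcal Z_T$ partition $\mathcal Z$. For $i\ne j$ we have $\mathcal S_i\cap\mathcal S_j=\mathcal Z_T$, so no $\mathcal S_i$ contains another.

**Running Example** Take $K=2$ and $d_1=d_2=m=1$. Then $\mathcal Z$ consists of two planes in $\mathbb R^3$, one for the digit 4 and one for the digit 9. They cross along the stroke thickness axis $\mathcal Z_T$.

## 3. Identifiability Analysis

Because $\mathcal Z$ is not a manifold, we first say what smoothness means on it.

### 3.1. Definition of Identifiability

Fix any $r\in\{1,2,\dots,\infty\}$.

**Definition 1** *A map on a subset of a Euclidean space is smooth if, near each point, it is the restriction of a $C^r$ map on an open set. It is a diffeomorphism if it is a smooth bijection with smooth inverse.*

For maps on $\mathcal Z$, smoothness is equivalent to being $C^r$ on each $\mathcal S_i$ (Appendix A.2).

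**Definition 2** *We write $g\sim_h g^*$ if $g=g^*\circ h$ and $h:\mathcal Z\to\mathcal Z$ is a diffeomorphism.*

Wang et al. (2022, Sections 3.2 and 4) take their models to be diffeomorphisms $\mathcal Z\to\mathcal X$. For any two such models, $g=g^*\circ h$ forces $h=(g^*)^{-1}\circ g$, which is a diffeomorphism. Definition 2 therefore covers their whole model class.

### 3.2. Identifiability of the ICM Model

The idea of the proof is to follow the generating blocks of $h(z)$ as $z$ moves through $\mathcal S_i$. Their values can all vanish at once. Their derivatives cannot, because the remaining block has too few dimensions. By (1), two of the derivatives cannot be nonzero together. So exactly one is nonzero at every point, and by connectedness it is always the same one.

**Theorem 3 (Wang et al., 2022, Theorem 4)** *If $g\sim_h g^*$, there is a permutation $\sigma$ of $\{1,\dots,K\}$ such that*
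$$h(\mathcal Z_{G_i})=\mathcal Z_{G_{\sigma(i)}}\quad\text{for every }i,\qquad h(\mathcal Z_T)=\mathcal Z_T.$$
*In particular, these $K+1$ images are pairwise disjoint.*

Appendix A.1 contains the proof. The original statement puts hats on the target sets, which are the same sets written in the variable $\hat z=h(z)$. In that notation,
$$\hat z_{G_{\sigma(i)}}\neq0\iff z_{G_i}\ne0\qquad\text{for every }z\in\mathcal Z.$$
Thus neither $z_T$ nor the variables of another mechanism can switch the block $\hat z_{G_{\sigma(i)}}$ on or off. In the running example, the mechanism that draws 9s never draws a 4. The assumption $K\ge2$ is needed, since for $K=1$ and $m\ge1$ a rotation of $\mathcal S_1$ moves $\mathcal Z_T$.

### 3.3. Comparison to Other Arguments

**The Original Proof** Wang et al. (2022, Appendix A.2) separately treat entanglement of two generating blocks, the two directions of entanglement with the transforming block, and entanglement of several mechanisms. We keep their constraint (1) and need none of the cases. Their argument does not show that the active output block is the same throughout $\mathcal Z_{G_i}$. Proposition 5(a) shows that this does not follow from (1), smoothness and bijectivity alone.

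**Removing the Intersection** Another natural route first characterizes $\mathcal Z_T$ as the singular set of $\mathcal Z$ and then permutes the connected components of its complement. When $d_i=1$, each $\mathcal Z_{G_i}$ has two components, and a further tangency argument must keep them together. Our proof treats all points of $\mathcal S_i$ alike and obtains $h(\mathcal Z_T)=\mathcal Z_T$ at the end.

## 4. Scope of the Theorem

We now check that the formulation above gives nothing away. First, the theorem has a converse.

**Proposition 4** *A bijection $h:\mathcal Z\to\mathcal Z$ is a diffeomorphism if and only if, for some permutation $\sigma$, it restricts to a diffeomorphism $\mathcal S_i\to\mathcal S_{\sigma(i)}$ for every $i$.*

The original wording might suggest two stronger statements. One would read "smooth invertible" as imposing no condition on $h^{-1}$. The other, suggested by the informal discussion of the theorem, would say that the *value* of the active block $\hat z_{G_{\sigma(i)}}$ does not depend on $z_T$. Both are false for the original prior.

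**Proposition 5** *(a) If $d_1=d_2=1$, there is a smooth bijection $h:\mathcal Z\to\mathcal Z$ such that $h(\mathcal Z_{G_1})$ meets both $\mathcal Z_{G_1}$ and $\mathcal Z_{G_2}$.*

*(b) If $m\ge1$, there is a diffeomorphism of $\mathcal Z$ that preserves $\mu$ and every $\mathcal S_i$, and for which $\hat z_{G_1}$ depends on $z_T$ and $\hat z_T$ depends on $z_{G_1}$.*

The map in (a) changes the data distribution. If $g^*$ is a diffeomorphism, $g=g^*\circ h$ and $p_g=p_{g^*}$, then $h$ preserves $\mu$. In that case no assumption on the inverse is needed.

**Proposition 6** *A smooth bijection $h:\mathcal Z\to\mathcal Z$ that preserves $\mu$ is a diffeomorphism, and so satisfies the conclusion of Theorem 3.*

These propositions are proved in Appendices A.2–A.4.

## 5. Related Work

**Mixtures and Degenerate Supports** Locatello et al. (2020) and Brehmer et al. (2022) match lower-dimensional mixture components as a step toward identifiability from paired observations. Kivva et al. (2022) identify models with mixture priors and piecewise affine decoders. Xu et al. (2024) study latent variables supported on unions of coordinate subspaces. They prove identifiability for linear mixing and, under further assumptions, for piecewise linear mixing. They also show that sparsity alone does not give element-wise identifiability under general nonlinear mixing.

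**Connectedness Arguments** Using connectedness to fix the nonzero pattern of a Jacobian is a known device. Lachapelle et al. (2023, Theorem 2) use it to pass from local to global disentanglement for additive decoders. The point here is that (1) supplies such a pattern on all of $\mathcal S_i$, including where the subspaces cross, with no structural assumption on the decoder.

**Non-identifiability** Proposition 5(b) adapts the measure-preserving constructions of Hyvärinen and Pajunen (1999) and Locatello et al. (2019). We localize the construction away from $\mathcal Z_T$.

## 6. Conclusion and Future Work

Coarse-grained identifiability under the degenerate mixture prior follows from one observation: along each component of the prior, exactly one generating block of the output has a nonzero derivative. This identifies the mechanism behind every sample, up to relabeling. It does not separate the generating and transforming variables within a component. A natural next question is which restrictions on the decoder would provide that separation.

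## Appendix A. Proofs

### A.1. Proof of Theorem 3

**Theorem 3** *If $g\sim_h g^*$, there is a permutation $\sigma$ such that $h(\mathcal Z_{G_i})=\mathcal Z_{G_{\sigma(i)}}$ for every $i$, and $h(\mathcal Z_T)=\mathcal Z_T$.*

**Proof** Fix $i$. Write the restriction of $h$ to the vector space $\mathcal S_i$ in blocks as $f=(f_1,\dots,f_K,f_T)$, and consider the open subsets
$$U_j=\{z\in\mathcal S_i: Df_j(z)\ne0\},\qquad j=1,\dots,K.$$

*Step 1: the $U_j$ cover $\mathcal S_i$.* The chain rule, applied to $h^{-1}\circ f=\mathrm{id}$ with a local extension of $h^{-1}$, shows that $Df(z)$ has rank $d_i+m$. The block $Df_T(z)$ has rank at most $m$, so some $Df_j(z)$ is nonzero.

*Step 2: the $U_j$ are disjoint.* Let $k\ne j$. If $f_k(z)\ne0$, then $f_k\neq0$ near $z$. By (1), $f_j=0$ near $z$, so $z\notin U_j$. Hence
$$f_k=0\ \text{ on }U_j.\tag{2}$$
Since $U_j$ is open, $Df_k=0$ on $U_j$ as well. Thus $U_j\cap U_k=\emptyset$.

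*Step 3: conclusion.* Since $\mathcal S_i$ is connected, it equals a single $U_j$. Put $\sigma(i)=j$. By (2), $h(\mathcal S_i)\subseteq\mathcal S_j$. The same argument for $h^{-1}$ gives an $l$ with $\mathcal S_i\subseteq h^{-1}(\mathcal S_j)\subseteq\mathcal S_l$. This forces $l=i$, so $h(\mathcal S_i)=\mathcal S_{\sigma(i)}$. As $h$ is injective, $\sigma$ is a permutation, and
$$h(\mathcal Z_T)=h(\mathcal S_1)\cap h(\mathcal S_2)=\mathcal Z_T,\qquad h(\mathcal Z_{G_i})=h(\mathcal S_i)\setminus h(\mathcal Z_T)=\mathcal Z_{G_{\sigma(i)}}.\qquad\blacksquare$$

### A.2. Proof of Proposition 4

**Proof** Theorem 3 gives necessity. For sufficiency, let $P_i$ and $P_T$ be the coordinate projections onto $\mathcal S_i$ and $\mathcal Z_T$. If a map $F$ on $\mathcal Z$ is $C^r$ on each $\mathcal S_i$, then
$$z\mapsto\sum_{i=1}^K F(P_iz)-(K-1)F(P_Tz)$$
is $C^r$ on the ambient space. It agrees with $F$ on each $\mathcal S_j$, because there $P_jz=z$ and $P_iz=P_Tz$ for $i\ne j$. So $F$ is smooth. Apply this to $F=h$ and $F=h^{-1}$. ∎

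### A.3. Proof of Proposition 5

**Proof** (a) Let $\phi(s)=se^{-1/s^2}$, with $\phi(0)=0$. This is an increasing $C^\infty$ bijection of $\mathbb R$ whose derivatives all vanish at $0$. Hence $\phi_+=\max(\phi,0)$ and $\phi_-=\min(\phi,0)$ are also $C^\infty$. Define $h$ by
$$\hat z_{G_1}=\phi_+(z_{G_1})+\phi_-(z_{G_2}),\qquad \hat z_{G_2}=\phi_-(z_{G_1})+\phi_+(z_{G_2}),$$
leaving the other blocks unchanged. Within $\mathcal Z$, this map sends each of $\{z_{G_1}>0\}$ and $\{z_{G_2}>0\}$ bijectively onto itself. It exchanges $\{z_{G_1}<0\}$ and $\{z_{G_2}<0\}$ bijectively, and it fixes all other points. So it has the stated properties.

(b) Choose a $C^\infty$ function $\theta$ equal to $\pi/2$ on $[0,1/10]$ and to $0$ on $[1/5,\infty)$. Let $R$ rotate each point $w\in(0,1)^2$ about $c=(3/4,1/2)$ through the angle $\theta(\|w-c\|)$. In polar coordinates about $c$, it is $(\rho,\alpha)\mapsto(\rho,\alpha+\theta(\rho))$, and near $c$ it is a rigid rotation. Thus $R$ is an area-preserving diffeomorphism of the square. It fixes every point whose first coordinate is $1/2$.

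Let $u$ and $t$ be the first coordinates of $z_{G_1}$ and $z_T$. Put $\Psi(u,t)=(\Phi(u),\Phi(t))$, where $\Phi$ is the standard normal distribution function. Let $h$ apply $\Psi^{-1}\circ R\circ\Psi$ to $(u,t)$ and keep the other coordinates.

This diffeomorphism of the ambient space maps $\mathcal S_1$ onto itself. It fixes every other $\mathcal S_i$ pointwise, since $u=0$ there. Because $\Psi$ carries the standard Gaussian to the uniform distribution, $h$ preserves $\gamma_1$, and hence $\mu$. For $(u,t)$ near $\Psi^{-1}(c)$,
$$\hat u=\Phi^{-1}\big(\tfrac54-\Phi(t)\big),\qquad \hat t=\Phi^{-1}\big(\Phi(u)-\tfrac14\big),$$
which exhibits both dependences. ∎

### A.4. Proof of Proposition 6

**Proof** We use three standard facts about an injective $C^1$ map $f$ from a nonempty open subset of $\mathbb R^n$ to $\mathbb R^{n'}$:

- We have $n\le n'$, by the constant rank theorem at a point of maximal rank.
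- If $n<n'$, the image is Lebesgue null.
- If $n=n'$, then $\int_{f(B)}p=\int_B(p\circ f)\,|\det Df|$ for compact $B$ and continuous $p$.

Fix $i$ and let $f=h|_{\mathcal S_i}$. Since $\mu(h^{-1}(\mathcal Z_T))=\mu(\mathcal Z_T)=0$, the points $z$ with $f(z)\notin\mathcal Z_T$ are dense in $\mathcal S_i$. Take such a point, say with $f(z)\in\mathcal Z_{G_j}$. Every sufficiently small closed ball $B\subset\mathcal S_i$ about $z$ is mapped injectively into $\mathcal S_j$, and $\mu(f(B))=\mu(B)>0$. The first two facts give $d_j=d_i$. Applying the third to the Gaussian density and shrinking $B$ gives
$$\sqrt{\det\big(Df(z)^\top Df(z)\big)}=\exp\Big(\tfrac12\|f(z)\|^2-\tfrac12\|z\|^2\Big).$$
By continuity this holds on all of $\mathcal S_i$, so $Df$ has rank $d_i+m$ everywhere.

This rank condition is all that Appendix A.1 needs from the inverse to obtain $h(\mathcal S_i)\subseteq\mathcal S_{\sigma(i)}$. We have also seen that $d_{\sigma(i)}=d_i$. By the inverse function theorem, $h$ maps $\mathcal S_i$ diffeomorphically onto an open subset of $\mathcal S_{\sigma(i)}$. Since $h$ is onto, so is $\sigma$. Hence $\sigma$ is a permutation and
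$$h(\mathcal Z_T)\subseteq\mathcal S_{\sigma(1)}\cap\mathcal S_{\sigma(2)}=\mathcal Z_T.$$

The sets $h(\mathcal Z_{G_i})\cap\mathcal Z_T$ are open in $\mathcal Z_T$. So is the nonempty set $h(\mathcal Z_T)$, by the inverse function theorem on $\mathcal Z_T$. These sets are disjoint and cover $\mathcal Z_T$, so connectedness gives $h(\mathcal Z_T)=\mathcal Z_T$. Finally, the preimage of a point of $\mathcal Z_{G_{\sigma(i)}}$ can lie only in $\mathcal S_i$. Therefore $h(\mathcal S_i)=\mathcal S_{\sigma(i)}$, and Proposition 4 applies. ∎
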